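# Polynomial-Time Verification of Bounded Extendable Contracts for Stable Linear Systems, with Conservatism $O(\sqrt n\log N)$ and Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming tests for assume/guarantee contracts unroll the dynamics. The number of steps they need grows with the settling horizon $N$ of the system, which can be exponential in the length of its description. We determine how much accuracy must be given up to obtain polynomial running time. We consider a strictly stable perturbed linear system of order $n$, with polytopic noise and initial sets, under arbitrary bounded and extendable sliding-window linear assumptions. A deterministic algorithm, polynomial in the data, $\log N$ and $\log(1/\epsilon)$, encloses the range of any guarantee in an interval that is longer by a factor of at most $O(\sqrt n\log N)$, plus $2\epsilon$. This holds when some constant input lies in the relative interior of the assumptions. Otherwise, the comparison is with assumptions and noise bounds relaxed by $\epsilon$. The factor does not involve the dimension, depth or number of the assumptions. Neither exponent can be lowered, even by raising the other. A factor $(\log N)^{1-\varsigma}$ is NP-hard to achieve already for first-order systems, and a factor $n^{1/2-\varsigma}(\log N)^{O(1)}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

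## I. Introduction

A contract describes a component by what it may assume about its input and what it must guarantee about its output [4]. A main reason for bringing contracts into control is the hope of verifying systems that are too large for state-space discretization. This raises a basic question: can contracts be verified in polynomial time, and how conservative must such a test be? We answer it for stable linear time-invariant (LTI) systems and for the LTI contracts of Sharf, Besselink and Johansson [1], when the assumptions are bounded and extendable.

### A. Background and Related Work

The works [1]–[3] verify satisfaction and composition of contracts by linear programming (LP) and $k$-induction. The tests are sound, but they come with no bound on how far a contract must be loosened before they accept it. Their cost also depends on how fast the system forgets. The treatment of noise in [1] uses at least $N_0$ terms, where $\|A^{N_0}\|<1$, and the required induction depth can be just as large (Section VI). Both can be exponential in the bit length of $A$. The same obstacle appears in [5], where polynomial time is obtained when the spectral radius stays below a fixed constant less than one.

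Bounds that avoid unrolling are known for simpler inputs. Under an amplitude bound alone, Hankel singular values estimate the peak gain within a factor $O(n)$ [6], [7]. Linear matrix inequalities (LMIs) give other upper bounds [8], [9], and semidefinite relaxations with logarithmic loss are available for symmetric sets on an explicitly unrolled horizon [10]. The closest result is [11]. It approximates $\sup_k\|A^k\|$ within a factor arbitrarily close to $\sqrt n$ in polynomial time, and shows that the exponent $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$. That problem has no input. Exact questions about linear recurrences and reachable sets are known to be hard [12], [13].

The assumptions of an LTI contract are much richer than an amplitude bound. They form a nondeterministic constrained dynamical system of their own, which may be one-sided and may have many time scales. We know of no earlier polynomial-time test with bounded conservatism for this class.

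### B. Contributions

Let $I$ be the range of the left-hand side of a guarantee. We assume that the system is strictly stable, that all constraint sets are polytopes, and that the assumptions are extendable.

First, we compute in deterministic polynomial time an interval $\hat I\supseteq I$. If the assumptions contain a constant input in their relative interior, then
$$|\hat I|\le O(\sqrt n\log N)\,|I|+2\epsilon .$$
Otherwise the same holds with $I$ replaced by the range for $\epsilon$-relaxed assumptions and noise bounds (Theorems 1–3). The reason is an internal-model property. Up to this factor, it suffices to test the system on inputs that are quadratic functions of its own modes, with polynomial envelopes. Admissibility of these inputs can be imposed by LMIs of polynomial size.

Second, we prove that both exponents are optimal under standard complexity assumptions (Theorems 4 and 5). The factor $\log N$ is caused by the assumptions, and it is needed even when $n=1$.

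We borrow several techniques. The pointwise estimate in Lemma 4 is a discrete Nikolskii-type inequality for exponential sums, and its proof by shift invariance is known; see [14] for such inequalities. Smoothing with a squared kernel goes back to Fejér and Landau, and is standard in the analysis of sum-of-squares hierarchies [15]. The amplification in Theorem 5 follows Håstad and Venkatesh [16], and its exponent agrees with [11].

Section II states the problem. Section III develops the algorithm, and Section IV analyzes it. Section V gives the lower bounds, and Section VI contains an example and a discussion.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $|I|$ for the length of an interval, and $\otimes$ for the Kronecker product. A polytope is a bounded polyhedron. For finitely supported $\chi:\mathbb Z\to\mathbb R$, let $\operatorname{Var}\chi=\sum_i|\chi(i)-\chi(i-1)|$. The hat function of half-width $\ell$ and center $a$ is $\Lambda_{\ell,a}(i)=\max\{0,1-|i-a|/\ell\}$. Running times refer to the bit model.

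## II. Background

### A. Linear Time-Invariant Contracts

Following [1], the system $\Sigma$ has state $x\in\mathbb R^n$, $n\ge1$, and is given by
$$x(k+1)=Ax(k)+Bd(k)+E\omega(k),\qquad y(k)=Cx(k)+Dd(k)+F\zeta(k),$$
with $x(0)\in\mathcal X_0$, $\omega(k)\in\mathcal P$ and $\zeta(k)\in\mathcal R$. A contract of depth $m\ge1$ assumes that every window $(d(k),\dots,d(k+m))$ lies in
$$\mathcal D_\star=\Big\{(d_0,\dots,d_m):\sum_{r}\mathfrak A^rd_r\le\mathfrak a^0\Big\}.$$
Its guarantees are finitely many scalar inequalities of the form
$$g(k):=\sum_{r=0}^m\mathfrak G^r\begin{bmatrix}d(k+r)\\ y(k+r)\end{bmatrix}\le\mathfrak g^0\qquad\text{for all }k\ge0 .$$
They can be checked separately, so we fix one of them. The set $\mathcal D_\star$ is *extendable* if each $(d_0,\dots,d_m)\in\mathcal D_\star$ admits some $d_{m+1}$ with $(d_1,\dots,d_{m+1})\in\mathcal D_\star$.

**Assumption 1.** All data are rational, and $A$ has spectral radius less than one. The sets $\mathcal X_0,\mathcal P,\mathcal R,\mathcal D_\star$ are non-empty polytopes given by inequalities, and $\mathcal D_\star$ is extendable.

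We treat extendability as a promise, since the closely related problem of checking control invariance is coNP-complete [17].

**Definition 1.** The *range* $I$ is the smallest closed interval containing $g(k)$ for all $k$ and all admissible inputs, noises and initial states. The contract is *regular* if the relative interior of $\mathcal D_\star$ contains a constant window $(d,\dots,d)$.

The guarantee holds exactly when $\max I\le\mathfrak g^0$. Regular contracts may contain equations, and they may be arbitrarily asymmetric.

### B. Runs and Settling Horizons

Stack $u=(d,\omega,\zeta)$ and $w(k)=(u(k),\dots,u(k+m))$. The admissible windows $w$ form a polytope $\mathcal W$. Let $S_-$ delete the last block of a window and $S_+$ the first. Extendability then reads $S_+\mathcal W\subseteq S_-\mathcal W$.

**Definition 2.** An *$\eta$-run* is a sequence $w(0),w(1),\dots\in\mathcal W$ whose total defect $\sum_i\|S_+w(i)-S_-w(i+1)\|_\infty$ is at most $\eta$. A *run* is a $0$-run.

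Runs are exactly the window sequences of admissible signals. Deleting a prefix of an $\eta$-run leaves an $\eta$-run. By extendability, a finite sequence in $\mathcal W$ can be continued forever with no further defect.

Every limit point of the time averages of a run is a constant window in $\mathcal W$. We can therefore find a constant window by LP, and we take it in the relative interior of $\mathcal W$ if the contract is regular. We translate $u$ by this constant, and $x$, $g$ and $\mathfrak g^0$ by the corresponding equilibrium values. From now on $0\in\mathcal W$ and $0\in I$.

We have $x(k+1)=Ax(k)+\bar Bw(k)$ and $g(k)=c^\top x(k)+e^\top w(k)$ for rational $\bar B,c,e$, where $\bar B$ reads only the first block. Hence
$$g(k)=c^\top A^kx(0)+\sum_{i=0}^kh(k-i)^\top w(i),\qquad h(0)=e,\quad h(t+1)^\top=c^\top A^t\bar B. \tag{1}$$
Let $\gamma_0$ be the supremum of the modulus of the first term. We call the second term the *forced response*. Let $\gamma_1(\eta)$ be the supremum of its modulus over all $k$ and all $\eta$-runs, and put $\gamma_1=\gamma_1(0)$. These numbers are finite. Since the zero input is admissible,
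$$\gamma_0\le|I|,\qquad\gamma_1\le|I|,\qquad I\subseteq[-\gamma_0-\gamma_1,\ \gamma_0+\gamma_1]. \tag{2}$$

Fix a rational $\epsilon\in(0,1]$.

**Definition 3.** A number $N=2^J$, $J\ge1$, is a *settling horizon* if
$$\sum_{t\ge N}\max_{w\in\mathcal W}|c^\top A^t\bar Bw|\le\frac\epsilon8\qquad\text{and}\qquad\sup_{t\ge N}\max_{x\in\mathcal X_0}|c^\top A^tx|\le\frac\epsilon8 .$$

We also fix $R\ge1$ that bounds $\sum_t\|A^t\|$, $\|c\|$, $\|x\|$ on $\mathcal X_0$, and $\|w\|_\infty$ and $\|\bar Bw\|$ on $\mathcal W$.

Both $R$ and $N$ can be computed with polynomially many bits. Indeed, the solution of $X-A^\top XA=\mathrm{Id}$ is rational of polynomial size, and $\|A^t\|^2\le(\operatorname{tr}X)(1-1/\operatorname{tr}X)^t$. Any other settling horizon may be supplied instead.

Let $I_\epsilon\supseteq I$ be the range obtained when the windows of $u$ need only lie within $\|\cdot\|_\infty$-distance $\epsilon$ of $\mathcal W$. For a regular contract, choose $r>0$ such that every $s\in\operatorname{span}S_-\mathcal W$ with $\|s\|_\infty\le r$ lies in $S_-\mathcal W$. Such an $r$ of polynomial size is obtained from a relative ball in $\mathcal W$ and a right inverse of $S_-$ on $\operatorname{span}\mathcal W$. For other contracts put $r=\infty$.

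**Lemma 1.** If $\eta\le\epsilon$, then $\gamma_1(\eta)\le|I_\epsilon|+\|e\|_1\eta$. If the contract is regular and $\eta\le r/2$, then $\gamma_1(\eta)\le2|I|$.

*Proof.* Let $w$ be an $\eta$-run, and let $u(k)$ be the first block of $w(k)$. Summing consecutive defects shows that the $k$-th window of $u$ is within $\eta$ of $w(k)$. The forced response of $u$ is thus a difference of two points of $I_\epsilon$. It differs from that of $w$ only through the term containing $e$, which gives the first claim.

For the second, the defect $s_i=S_+w(i)-S_-w(i+1)$ lies in $\operatorname{span}S_-\mathcal W$ by extendability. Hence $s_i\in\lambda_iS_-\mathcal W$ with $\lambda_i=\|s_i\|_\infty/r$, and $\lambda:=\sum_i\lambda_i\le1/2$. Let $w^i$ vanish up to time $i$ and then follow a run with $\lambda_iS_-w^i(i+1)=s_i$. The sequence $w+\sum_i\lambda_iw^i$ has no defect and takes values in $(1+\lambda)\mathcal W$. So the forced response of $w$ is at most $(1+\lambda)\gamma_1+\lambda\gamma_1\le2|I|$. ∎

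## III. Verification using Test Signals

The construction has three steps. We cut the forced response into $O(\log N)$ pieces. We bound each piece by its root-mean-square value near a few test times, which costs a factor $O(\sqrt n)$. Finally, we show that a semidefinite program (SDP) recovers a constant fraction of each root-mean-square value.

We use the parameters
$$\varrho=\frac{\epsilon}{2500\,nJ},\qquad\vartheta=\frac1{480\,nJ},\qquad\eta=\min\Big\{\frac{\varrho}{1+\|e\|_1},\frac r2\Big\},$$
$$\delta=\frac{\eta\varrho^2\vartheta^2}{10NR^7},\qquad q=8\vartheta^{-2}\lceil\log_2(1/\delta)\rceil,\qquad R_1=\frac{4^qNR^5}{\varrho^2}.$$

### A. Splitting the Response

An LTI contract does not prescribe the first input window. Any admissible signal may therefore be restarted at any time, and this controls all weighted partial responses.

**Lemma 2.** For every $\eta'\ge0$, every $\eta'$-run $w$, every $k$ and every finitely supported $\chi$,
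$$\Big|\sum_{i=0}^k\chi(i)h(k-i)^\top w(i)\Big|\le\gamma_1(\eta')\operatorname{Var}\chi .$$

*Proof.* The sum $Y_i=\sum_{j=i}^kh(k-j)^\top w(j)$ is a forced response of $w$ with a prefix deleted, so $|Y_i|\le\gamma_1(\eta')$. The weighted sum equals $\chi(0)Y_0+\sum_{i=1}^k(\chi(i)-\chi(i-1))Y_i$. ∎

**Lemma 3.** For $k\le N$, the indicator of $\{0,\dots,k\}$ is a linear combination of at most $10J$ functions, with coefficients in $[0,1]$. Each function is either a unit impulse in $\{0,\dots,k\}$, or a hat $\Lambda_{\ell,a}$ with $\ell$ a power of two and $2\ell\le a\le k-7\ell$.

*Proof.* Let $U_\ell$ be the sum of the hats $\Lambda_{\ell,a}$ with $a\in\ell\mathbb Z\cap[2\ell,k-7\ell]$. The indicator equals $U_1$ plus at most nine impulses. Also $U_1=\sum_\ell(U_\ell-U_{2\ell})$, where $\ell$ ranges over the at most $J-1$ powers of two not exceeding $k/9$.

The function $U_\ell-U_{2\ell}$ is piecewise linear on the mesh $\ell\mathbb Z$. It is therefore the combination of the hats $\Lambda_{\ell,a}$ whose coefficients are its values at the mesh points. These values lie in $[0,1]$. They vanish outside $[2\ell,k-7\ell]$ and on $[4\ell,k-15\ell]$, so at most ten are non-zero. ∎

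### B. Choosing the Test Times

Put $\psi(t)=(A^\top)^tc$. Since $\|A^t\|\le R$, repeated squaring with rounding computes $A^t$ to any precision, in time polynomial in $\log t$ and the number of digits.

**Lemma 4.** One can compute in polynomial time a set $\mathcal T\subseteq\{0,\dots,4N-1\}$ of at most $(J+3)(n^2+1)$ times with the following property. Let $f(t)=c^\top A^tx$, where $\|A^tx\|\le R^2$ for all $t$. Let $\beta$ be a probability distribution on $\{0,\dots,\lambda\}$, and let $2\lambda\le t^*\le N$. Then
$$|f(t^*)|\le3\sqrt n\,\Big[\max_{t\in\mathcal T}\Big(\sum_s\beta(s)f(t+s)^2\Big)^{1/2}+\varrho\Big].$$

*Proof.* Let $\Gamma_j=2^{-j}\sum_{t<2^j}\psi(t)\psi(t)^\top$. For each $j\le J+2$ we find a set $\mathcal T_j$ of at most $n^2+1$ times such that $\Gamma_j$ is within $\varrho^2/R^4$ of a convex combination of the matrices $\psi(t)\psi(t)^\top$, $t\in\mathcal T_j$.

Start from $\mathcal T_0=\{0\}$. Given weights on $\mathcal T_j$, put half of each weight on $t$ and half on $t+2^j$. This approximates $\Gamma_{j+1}$, and the error grows by a factor of at most $R^2$. Replace the matrices by rational approximations, reduce the support to $n^2+1$ points by Carathéodory's theorem, and round the weights. There are $J+2$ rounds, so polynomially many digits suffice. Let $\mathcal T=\bigcup_j\mathcal T_j$.

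Now put $L=t^*-\lambda+1$. The sequences $t\mapsto c^\top A^tx'$ on $\{0,\dots,L-1\}$ form a subspace of $\mathbb R^L$ of dimension at most $n$. Its orthogonal projector has trace at most $n$, so some diagonal entry, with index $t_0$, is at most $n/L$. Every $\varphi$ in the subspace then satisfies $\varphi(t_0)^2\le\frac nL\sum_t\varphi(t)^2$. Taking $\varphi(t)=f(t^*-t_0+t)$ gives
$$f(t^*)^2\le\frac nL\sum_{i=\lambda}^{2t^*-\lambda}f(i)^2\le\frac nL\sum_{t<2^j}\sum_s\beta(s)f(t+s)^2,$$
where $2^j$ is the least power of two exceeding $2t^*$. Note that $2^j\le8L$ and $j\le J+2$.

The inner sum equals $\psi(t)^\top H\psi(t)$ for a matrix $H\succeq0$ of trace at most $R^4$. Hence
$$f(t^*)^2\le8n\operatorname{tr}(H\Gamma_j)\le8n\Big(\max_{t\in\mathcal T}\psi(t)^\top H\psi(t)+\varrho^2\Big).\qquad∎$$

### C. Generating Test Signals by Semidefinite Programming

Fix a power of two $\ell\le N$ and a time $k\ge6\ell$, and write $\Lambda=\Lambda_{\ell,2\ell}$. The test signals are generated by
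$$\Psi(t)=\big(1,\ t/\ell,\ \dots,\ (t/\ell)^{2q}\big)^\top\otimes\begin{bmatrix}1\\ \psi(t)\end{bmatrix}.$$
This vector satisfies $\Psi(t+1)=\Phi\Psi(t)$, where $\Phi$ is the Kronecker product of the polynomial shift matrix and $\operatorname{diag}(1,A^\top)$.

Write $\mathcal W=\{w\in\mathcal L:a_j^\top w\le b_j\text{ for all }j\}$, where $\mathcal L=\operatorname{span}\mathcal W$ and every inequality is strict on the relative interior of $\mathcal W$. As $0\in\mathcal W$, we have $b_j\ge0$.

The variables are real symmetric matrices $P,\Delta$ and a symmetric matrix $W$ whose entries are vectors in $\mathcal L$. Linear maps act on $W$ entry by entry, so $a_j^\top W$ and each coordinate $(S_\pm W)_j$ are real symmetric matrices. The test signal is
$$\tilde w(3\ell-t)=\Psi(t)^\top W\Psi(t),\qquad0\le t\le2\ell .$$
For a defect budget $\eta'$, let $V_{\ell,k}(\eta')$ be the maximum of
$$\Big|\sum_{i=\ell}^{3\ell}\Lambda(i)h(k-i)^\top\tilde w(i)\Big| \tag{3}$$
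over all variables whose scalar entries are at most $R_1$ in modulus and which satisfy, for all $j$,
$$a_j^\top W\preceq b_jP,\qquad\Phi^\top P\Phi-P\preceq\Delta,\qquad-\Delta\preceq\Phi^\top(S_+W)_j\Phi-(S_-W)_j\preceq\Delta, \tag{4}$$
$$\Psi(0)^\top P\Psi(0)\le\tfrac9{10},\qquad\sum_{t=0}^{2\ell}\Psi(t)^\top\Delta\Psi(t)\le\eta'. \tag{5}$$
This is a pair of SDPs, one for each sign in (3). The matrices have order $(2q+1)(n+1)$, whatever the value of $\ell$.

**Proposition 1.** $V_{\ell,k}(\eta)\le2\gamma_1(\eta)$.

*Proof.* The last constraint in (4) gives $\Delta\succeq0$. The middle one and (5) then give $\Psi(t)^\top P\Psi(t)\le\frac9{10}+\eta\le1$ for $t\le2\ell$. The first one yields $\tilde w(i)\in\mathcal W$. The last one bounds the defect between times $3\ell-t-1$ and $3\ell-t$ by $\Psi(t)^\top\Delta\Psi(t)$. So $\tilde w$ continues to an $\eta$-run starting at time $\ell$. Apply Lemma 2 with $\operatorname{Var}\Lambda=2$. ∎

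The converse is the central step. Define
$$p(s)=\Big(1-\frac{s^2}{16\ell^2}\Big)^q,\qquad Z=\sum_{|s|\le\ell}p(s)^2\ge1,\qquad\beta(s)=\frac{p(s)^2}Z\quad(|s|\le\ell).$$
Since $p(s)^2\le\exp(-qs^2/(8\ell^2))$ for $|s|\le4\ell$, we have
$$p(s)^2\le\delta\ \text{ for }\vartheta\ell\le|s|\le4\ell,\qquad\sum_s\beta(s)\frac{s^2}{\ell^2}\le\vartheta^2+2\ell\delta\le4\vartheta^2. \tag{6}$$

**Proposition 2.** Let $w$ be a run. Put $f(t)=\sum_i\Lambda(i)h(t-i)^\top w(i)$ for $t\ge3\ell$, and $\sigma=\big(\sum_s\beta(s)f(k+s)^2\big)^{1/2}$. Then
$$\sigma\le\tfrac52V_{\ell,k}(\eta/2)+8\vartheta\gamma_1+\tfrac54\varrho .$$

*Proof.* We may assume $\sigma\ge\varrho$. With $z=\sum_{i<3\ell}\Lambda(i)A^{3\ell-1-i}\bar Bw(i)$, we have $f(t)=c^\top A^{t-3\ell}z$. Moreover $\|A^tz\|\le R^2$ and $|f(t)|\le R^3$.

We average shifts of $w$ with one of the two non-negative kernels
$$\kappa_\pm(s)=p(s)^2\big(1\pm f(k+s)/\sigma\big)^2,\qquad s\ge-3\ell .$$
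By the definition of $\sigma$ and by (6),
$$\sum_{|s|\le\ell}\kappa_\pm(s)\le4Z,\qquad\kappa_\pm(s)\le\frac{4R^6\delta}{\varrho^2}\le\frac{2\eta}{5NR}\quad\text{for }\ell\le|s|\le4\ell. \tag{7}$$

*Feasibility.* Let $v_0$ be the Kronecker product of the coefficient vector of $p(t-3\ell)$, as a polynomial in $t/\ell$, with $(1,\pm A^{k-6\ell}z/\sigma)$. Then $(v_0^\top\Psi(t))^2=\kappa_\pm(t-3\ell)$. Put $v_i=(\Phi^\top)^iv_0$ and $Q_i=v_iv_i^\top$, so that $\Phi^\top Q_i\Phi=Q_{i+1}$. Define
$$W=\frac1{5Z}\sum_{i=0}^{4\ell}w(i)\,Q_i,\qquad P=\frac1{5Z}\sum_{i=0}^{4\ell}Q_i,\qquad\Delta=\frac R{5Z}(Q_0+Q_{4\ell+1}).$$

The first constraint in (4) holds because $a_j^\top w(i)\le b_j$ and $Q_i\succeq0$. The other two hold because the sums telescope:
$$5Z(\Phi^\top P\Phi-P)=Q_{4\ell+1}-Q_0,$$
$$5Z\big(\Phi^\top(S_+W)_j\Phi-(S_-W)_j\big)=(S_+w(4\ell))_j\,Q_{4\ell+1}-(S_-w(0))_j\,Q_0 .$$
For (5), the bounds (7) give
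$$\Psi(0)^\top P\Psi(0)=\frac1{5Z}\sum_{s=-3\ell}^{\ell}\kappa_\pm(s)\le\frac45+\eta\le\frac9{10},$$
$$\sum_{t=0}^{2\ell}\Psi(t)^\top\Delta\Psi(t)=\frac R{5Z}\sum_{t=0}^{2\ell}\big[\kappa_\pm(t-3\ell)+\kappa_\pm(t+\ell+1)\big]\le\frac R5\cdot6\ell\cdot\frac{2\eta}{5NR}\le\frac\eta2 .$$
For $|s_0|\le3\ell$, the coefficients of $1-(t+s_0)^2/(16\ell^2)$ in the variable $t/\ell$ have absolute sum at most $2$. Hence $\|v_i\|_\infty\le2^qR^2/\varrho$ for $i\le4\ell+1$, and all entries of $W,P,\Delta$ are at most $R_1$. Both signs therefore give feasible points with budget $\eta/2$.

*Value.* The test signal is $\tilde w(i)=\frac1{5Z}\sum_{j=0}^{4\ell}\kappa_\pm(j-i)w(j)$. The sum in (3) thus equals
$$\Theta_\pm=\frac1{5Z}\sum_{|s|\le3\ell}\kappa_\pm(s)f_s,\qquad f_s=\sum_{j=0}^{4\ell}\Lambda(j-s)h(k+s-j)^\top w(j),$$
where terms with $\Lambda(j-s)=0$ are omitted, and $|f_s|\le R^3$. Subtracting the two signs,
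$$\Theta_+-\Theta_-=\frac4{5Z\sigma}\sum_{|s|\le3\ell}p(s)^2f(k+s)f_s .$$

By (6), the terms with $|s|>\ell$ contribute at most $16N\delta R^6/(5\varrho)\le\varrho$ in modulus. For $|s|\le\ell$, Lemma 2 gives
$$|f_s-f(k+s)|\le\gamma_1\operatorname{Var}\big(\Lambda(\cdot-s)-\Lambda\big)\le4\gamma_1|s|/\ell .$$
The Cauchy–Schwarz inequality and (6) now yield $\sum_s\beta(s)f(k+s)f_s\ge\sigma^2-8\vartheta\gamma_1\sigma$. Therefore
$$2V_{\ell,k}(\eta/2)\ge\Theta_+-\Theta_-\ge\tfrac45(\sigma-8\vartheta\gamma_1)-\varrho.\qquad∎$$

The proof used only convexity and shift invariance of the assumptions. This is why their size will not appear in the conservatism.

> **Algorithm 1: Verification using Test Signals**
>
> **Input:** A system and a contract satisfying Assumption 1, translated as in Section II-B, a tolerance $\epsilon$, and a settling horizon $N=2^J$.
>
> **Output:** An interval $\hat I$ and a Boolean value.
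>
> 1. Compute the set $\mathcal T$ of Lemma 4.
> 2. Approximate from below, within $\varrho$, the number $\max_{\mathcal W}|e^\top w|$ and, for each $t\in\mathcal T$, the numbers $\max_{\mathcal W}|c^\top A^t\bar Bw|$ and $\max_{\mathcal X_0}|c^\top A^tx|$.
> 3. For $\ell=1,2,4,\dots,N$ and $k\in6\ell+\mathcal T$, compute a number between $V_{\ell,k}(\eta/2)-\varrho$ and $V_{\ell,k}(\eta)$.
> 4. Let $\theta$ be the maximum of $0$ and all these numbers. Put $\hat\gamma=153J\lceil\sqrt n\,\rceil\theta+\epsilon/2$.
> 5. Return $\hat I=[-\hat\gamma,\hat\gamma]$, and return true if and only if $\hat\gamma\le\mathfrak g^0$.

## IV. Properties of Algorithm 1

We treat correctness, conservatism and running time in turn.

**Theorem 1 (Correctness).** Under Assumption 1, $I\subseteq\hat I$. In particular, the guarantee holds whenever Algorithm 1 returns true.

*Proof.* Take a run $w$ and a time $k\le N$, and split the forced response by Lemma 3.

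Consider a hat $\Lambda_{\ell,a}$. After deleting the first $a-2\ell$ windows of $w$, its contribution is $f(k-a+2\ell)$, with $f$ as in Proposition 2. Apply Lemma 4 to the sequence $t\mapsto f(5\ell+t)$, with $\lambda=2\ell$, the distribution $\beta(\cdot-\ell)$, and $t^*=k-a-3\ell\ge4\ell$. The root-mean-square value at $t\in\mathcal T$ is the number $\sigma$ of Proposition 2 at time $6\ell+t$. By step 3, the contribution has modulus at most
$$3\sqrt n\,\big(\tfrac52\theta+8\vartheta\gamma_1+5\varrho\big).$$

An impulse contributes at most $3\sqrt n(\theta+2\varrho)$, by step 2 and Lemma 4 with $\lambda=0$. For $k>N$, deleting all but the last $N+1$ terms changes the forced response by at most $\epsilon/8$. Hence
$$\gamma_1\le30J\sqrt n\,\big(\tfrac52\theta+8\vartheta\gamma_1+5\varrho\big)+\epsilon/8 .$$
The coefficient of $\gamma_1$ on the right is at most $1/2$, so
$$\gamma_1\le150J\sqrt n\,\theta+300J\sqrt n\,\varrho+\epsilon/4 .$$
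Lemma 4 with $\lambda=0$ also gives $\gamma_0\le3\sqrt n(\theta+2\varrho)+\epsilon/8$. Since $306J\sqrt n\varrho\le\epsilon/8$, we obtain $\gamma_0+\gamma_1\le\hat\gamma$. The claim follows from (2). ∎

**Theorem 2 (Conservatism).** Under Assumption 1, with $K=2500$,
$$|\hat I|\le K\sqrt n\,(\log_2N)\,|I_\epsilon|+2\epsilon .$$
If the contract is regular, then
$$|\hat I|\le K\sqrt n\,(\log_2N)\,|I|+2\epsilon .$$
In either case, Algorithm 1 returns true whenever the margin $\mathfrak g^0-\max I$ is at least the right-hand side.

*Proof.* Every window starts a run. By Lemma 2, the numbers in step 2 are therefore at most $\max\{\gamma_0,2\gamma_1\}$. With Proposition 1, this gives $\theta\le\max\{\gamma_0,2\gamma_1(\eta)\}$.

Lemma 1 and (2) show that $\theta\le2|I_\epsilon|+2\varrho$ in general, and that $\theta\le4|I|$ for regular contracts. Insert these bounds in $|\hat I|\le612J\sqrt n\,\theta+\epsilon$. The last claim holds because $\max\hat I\le\max I+|\hat I|$. ∎

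For the running time we use the following consequence of the ellipsoid method [18], [19]. Suppose that the feasible set of a rational SDP contains a known ball, and lies in a concentric ball whose radius is $\rho$ times larger. Then a rational feasible point with value within $\varrho'$ of the optimum can be found in time polynomial in the data, $\log\rho$ and $\log(1/\varrho')$.

**Theorem 3 (Complexity).** Under Assumption 1, Algorithm 1 runs in deterministic time polynomial in the bit length of the data and of $\epsilon$, and in $\log N$.

*Proof.* The quantities $q$, $\log R_1$, $\log(1/\eta)$ and $|\mathcal T|$ are polynomially bounded. Step 1 is Lemma 4. Step 2 consists of linear programs whose costs are computed by repeated squaring.

In step 3, the constraints (4) and the first constraint in (5) have exact rational coefficients of polynomial size. It remains to evaluate the sums in (3) and (5). On each half of the hat, they are linear functions of sums $\sum_{t<\ell}M^t$. Here $M$ is a Kronecker product of at most four factors, taken from $\Phi$, $A^\top$ and the shift matrix of $(1,t/\ell)$. The powers $M^t$ with $t\le2\ell$ have norm at most $2^{O(q)}R^3$, and
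$$\sum_{t<\ell}M^t=\prod_{2^i<\ell}\big(\mathrm{Id}+M^{2^i}\big).$$
So the sums can be computed to polynomially many digits.

Compute them so accurately that both linear forms change by at most $\eta/4\le\varrho/4$ on the box of size $R_1$, and use the budget $3\eta/4$. The resulting feasible set lies between the exact ones with budgets $\eta/2$ and $\eta$.

This set contains an explicit ball of radius $2^{-\mathrm{poly}}$. For its center, take $\Delta=\delta_1\mathrm{Id}$, $P=\delta_2\mathrm{Id}$ and $W=\delta_2w^\circ\mathrm{Id}$. Here $w^\circ$ is a rational relative interior point of $\mathcal W$, and $\delta_1$ and $\delta_2/\delta_1$ are sufficiently small numbers of polynomial bit length. Solve both SDPs within $\varrho/4$ and subtract $\varrho/4$ from the larger value. The result meets the requirement of step 3. ∎

## V. Optimality of the Conservatism

We say that an algorithm *achieves the factor* $\alpha(n,N)$ if it returns an interval $\hat I\supseteq I$ with $|\hat I|\le\alpha|I|+2\epsilon$. This is required for every regular instance satisfying Assumption 1, given together with $\epsilon$ and a settling horizon $N$.

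Both lower bounds let time enumerate the points of a torus.

**Lemma 5.** For integers $Q\ge2$ and $\nu\ge1$, let $\phi(s)=2\pi s(Q^{-1},\dots,Q^{-\nu})$. Every $\phi\in[0,2\pi)^\nu$ is within $2\pi/Q$ of $\phi(s)$, coordinatewise and modulo $2\pi$, for some integer $0\le s<Q^\nu$.

*Proof.* Take $s=\sum_j\lfloor Q\phi_j/2\pi\rfloor Q^{j-1}$. Then $\phi_j$ and $\phi_j(s)$ lie in the same arc of length $2\pi/Q$. ∎

### A. The Settling Horizon

**Theorem 4.** Let $\varsigma>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a factor $O((\log N)^{1-\varsigma})$. This holds even for $n=1$, depth one, $x(0)=0$ and no noise.

The assumptions will describe material that passes through a chain of ever slower reservoirs, while the system adds up their outflows. Each reservoir has a clock that enumerates the cuts of a graph. A large cut forces some material to be lost at every stage.

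We use the following fact [20], [21]. For $\xi>0$, there is a cone $\mathcal K\subseteq\mathbb C\times\mathbb R$ with
$$\{|z|\le\mu\}\subseteq\mathcal K\subseteq\{|z|\le(1+\xi)\mu\}$$
that is the projection of a rational polyhedron computable in time polynomial in $\log(1/\xi)$.

*Proof.* It is NP-hard to decide whether a simple graph with $\nu$ vertices and $M$ edges has a cut of size at least $c_0$, where $1\le c_0\le M$ [22]. Let
$$G(\phi)=-\frac1M\sum_{\{i,j\}\text{ edge}}\cos\phi_i\cos\phi_j=-\frac1{2M}\sum_{l=1}^{2M}\cos\langle\alpha_l,\phi\rangle ,$$
where the $\alpha_l$ are the vectors $\mathrm e_i\pm\mathrm e_j$. Put $G_0=(2c_0-1-M)/M$. The function $G$ is multilinear in the cosines. Hence $\max G\ge G_0+1/M$ if the cut exists, and $\max G\le G_0-1/M$ otherwise.

*Construction.* Let $\kappa$ be the number of reservoirs, and let $Q$ be a power of two in $[64M\kappa,128M\kappa)$. Put
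$$T_j=Q^{(\nu+2)j},\quad\delta_j=\frac1{T_j},\quad U_j=QT_{j-1},\quad\delta_*=\frac1{Q^2T_\kappa},\quad N=\delta_*^{-2},\quad\xi=\frac1{QN}.$$
Choose Gaussian rationals $\lambda_{jl}$ with $(1+\xi)|\lambda_{jl}|\le1-\delta_j$ that lie within $3\xi$ of $(1-\delta_j)\exp(\mathrm i\langle\alpha_l,\phi(1/U_j)\rangle)$. Define
$$\operatorname{cap}(\mu,z)=\Big(1+\frac{G_0}2\Big)\mu+\frac1{4M}\sum_l\operatorname{Re}z_l .$$
Since $|G_0|\le1-1/M$, we have $0\le\operatorname{cap}(\mu,z)\le2\mu$ whenever all $|z_l|\le(1+\xi)\mu$.

The input $d$ consists of $v_0$, of $(\mu_j,v_j,z_{j1},\dots,z_{j,2M})$ for $1\le j\le\kappa$, and of the auxiliary variables describing $\mathcal K$. The latter are confined to a box large enough not to affect the projection. Both entries of a window must satisfy
$$(z_{jl},\mu_j)\in\mathcal K,\quad0\le v_j\le\min\{\mu_j,\operatorname{cap}(\mu_j,z_j)\},\quad0\le v_0\le\xi,\quad v_0+\sum_j\mu_j\le1 .$$
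With the inflow $\iota_j=\delta_{j-1}v_{j-1}$, the two entries are linked by
$$\mu_j^+=(1-\delta_j)\mu_j+\iota_j,\qquad z_{jl}^+=\lambda_{jl}z_{jl}+\iota_j,\qquad v_j^+\le(1-\delta_j)v_j+\iota_j .$$
The system is $x^+=(1-\delta_*)x+\sum_{j\ge1}\delta_jv_j$, with $x(0)=0$ and $g=y=x$. Its driving term lies in $[0,1]$, and $N$ is a settling horizon for $\epsilon=1$.

The assumptions are bounded. They are also extendable: choosing all $v_j^+=0$ is always allowed, because $|z_{jl}^+|\le\mu_j^+$ and the total mass does not grow.

For regularity, take a tiny constant $v_0>0$ and define successively
$$\mu_j=\iota_j/\delta_j,\qquad z_{jl}=\iota_j/(1-\lambda_{jl}),\qquad v_j=\tfrac12\min\{\mu_j,\operatorname{cap}(\mu_j,z_j)\}.$$
This constant signal satisfies the equations, has $|z_{jl}|<\mu_j$, and satisfies the other inequalities strictly. Relative interiors project onto relative interiors, so it lifts to a relative interior point.

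One unit of inflow that has aged $t\le N$ steps contributes to $\operatorname{cap}(\mu_j,z_j)$ the amount
$$(1-\delta_j)^t\Big[1+\tfrac12\big(G_0-G(\phi(t/U_j))\big)+\mathrm{err}\Big],\qquad|\mathrm{err}|\le3/Q. \tag{8}$$
This follows because $\lambda_{jl}^t$ differs from its ideal value by at most $6\xi t(1-\delta_j)^t$.

*No large cut.* The bracket in (8) is then at least one. Start with $\mu_1=v_1=z_{1l}=1$ and all other reservoirs empty. Keeping $v_0=0$ and $v_j=\mu_j$ is admissible up to time $N$.

The material stays in reservoir $j$ for a geometric time of mean $T_j$. By Markov's inequality, a fraction of at least $1-2/Q$ has passed through all reservoirs by time $QT_\kappa$. At that time $x\ge(1-1/Q)(1-2/Q)\kappa$, so $|I|\ge\kappa/2$.

*A large cut exists.* Take any admissible input, and let $r_j=\sum_{k<N}\delta_jv_j(k)$. Then $r_0\le1/Q$.

Call the inflow to reservoir $j$ *late* if it occurs at a time in $[U_j,N)$. Since $v_i\le\mu_i$, inflows are dominated by those of the lossless chain. In that chain, the initial material of the earlier reservoirs arrives after a mean time of at most $2T_{j-1}$. So the late inflow totals at most $2/Q+r_0\le3/Q$.

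Let $s^*$ be given by Lemma 5 for a maximizer of $G$, and put $\tau_j=(s^*+1)U_j\le T_j/Q$. At time $\tau_j$, all inflow that is not late has an age $t$ with $s^*\le t/U_j<s^*+1$. As $G$ is $2$-Lipschitz for $\|\cdot\|_\infty$, the bracket in (8) is then at most
$$1-\frac1{2M}+\frac{4\pi+3}Q\le1-\frac1{4M}.$$
The function cap is linear. Adding the contributions of the initial content, the early inflow and the late inflow gives
$$v_j(\tau_j)\le2\mu_j(0)+\Big(1-\frac1{4M}\Big)r_{j-1}+\frac6Q .$$

The outflow before $\tau_j$ is at most $\delta_j\tau_j\le1/Q$. Summing the inequality for $v_j^+$ shows that the outflow in $[\tau_j,N)$ is at most $v_j(\tau_j)+3/Q$. Thus
$$r_j\le\Big(1-\frac1{4M}\Big)r_{j-1}+2\mu_j(0)+\frac{10}Q .$$
Summation over $j$ yields $\sum_{j\ge1}r_j\le4M(r_0+2+10\kappa/Q)\le12M$.

By shift invariance, the last $N$ inputs contribute at most $12M$ to $x$ at any time. Older inputs contribute at most $1$. Hence $|I|\le13M$.

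*Conclusion.* We have $\log N=O(\kappa\nu\log(M\kappa))$. Take $\kappa=(M\nu)^a$ for a fixed integer $a>2/\varsigma$. If $\alpha=O((\log N)^{1-\varsigma})$, then $13M\alpha+2<\kappa/2$ for all large graphs. The length $|\hat I|$ then decides whether the cut exists, and the construction takes polynomial time. ∎

### B. The Order of the System

**Theorem 5.** Let $\varsigma>0$ and $b\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves a factor $O(n^{1/2-\varsigma}(\log N)^b)$ with probability at least $3/4$. This holds even for noiseless single-input systems with $x(0)=0$, under the fixed assumption that $d$ is constant and $|d|\le1$.

The proof encodes an amplified system of parity equations in a step response, and is given in the appendix.

**Corollary 1.** Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $a,b\ge0$. For regular instances satisfying Assumption 1, a factor $O(n^a(\log N)^b)$ can be achieved in polynomial time if and only if $a\ge1/2$ and $b\ge1$.

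*Proof.* Sufficiency is Theorems 1–3. Necessity is Theorems 4 and 5. ∎

## VI. An Example

### A. A Slow Second-Order System

Let $\lambda=1-2^{-b}$, and consider
$$x_1^+=\lambda x_1+x_2,\qquad x_2^+=\lambda x_2+d,\qquad y=x_1,\qquad x(0)=0,$$
under the assumption $|d|\le1$. The range of $y$ is $[-4^b,4^b]$.

The inductive step of [1] leaves the state at the start of its horizon free. It therefore admits the trajectories $y(k)=\alpha k\lambda^{k-1}$ with $d=0$ and $\alpha>0$, which increase strictly up to time $2^b-1$. By scaling $\alpha$, one sees that the step fails for the guarantee $|y|\le\mathfrak g^0$ at every depth below $2^b-2$, however large $\mathfrak g^0$ is.

In contrast, $\log N=O(b)$ here. Algorithm 1 runs in time polynomial in $b$ and certifies $|y|\le O(b)\,4^b$.

### B. Discussion

Our results concern worst-case complexity, and we do not claim that Algorithm 1 is practical. We have not optimized the constant $K$, the SDPs are large, and the output always includes the safety factor. When $N$ is moderate, it is better to unroll $N$ steps and solve linear programs. Corollary 1 describes what remains possible when this is too expensive.

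Three restrictions should be kept in mind. Unbounded assumption sets, which occur in the case studies of [1], are not covered. For non-regular contracts, such as those assuming a monotone input, the algorithm is sound, but its conservatism is measured against $I_\epsilon$. Finally, the required margin is measured against the length of the whole range, even when the guarantee is one-sided.

## VII. Conclusions

For strictly stable systems and bounded, extendable, regular assumptions, LTI contracts can be verified in deterministic polynomial time with conservatism $O(\sqrt n\log N)$. Both exponents are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper bound rests on test signals built from the system's own modes. The lower bounds attribute the factor $\sqrt n$ to oscillations of the system and the factor $\log N$ to time scales within the assumptions. Open questions include unbounded assumptions, marginally stable systems, and whether $I_\epsilon$ can be replaced by $I$ without regularity.

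## Appendix

We prove Theorem 5. Consider equations $\sigma_i\sigma_j\sigma_l=\pm1$ in $\nu$ variables with values $\pm1$, each equation involving three distinct variables. Håstad [23] proved that for every fixed $\iota>0$ it is NP-hard to distinguish two cases:

- (yes) some assignment satisfies a fraction of at least $1-\iota/2$ of the equations;
- (no) no assignment satisfies a fraction of more than $(1+\iota)/2$.

By adding unused variables, we may assume that $\nu$ is large and exceeds the number of equations.

Let $G(\phi)$ be the average over the equations of $\pm\cos\phi_i\cos\phi_j\cos\phi_l$, with the sign of the right-hand side. This function is multilinear and odd in the cosines. Hence $\max G\ge1-\iota$ in the yes case, and $\max|G|\le\iota$ in the no case.

*Amplification.* Let $Q$ be a power of two in $[\nu^a,2\nu^a)$, where $a$ is a constant chosen below, and let $t=\lceil\ln Q/(2\ln(1/\iota))\rceil$. Expanding the cosines gives
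$$G(\phi)^t=\mathbb E\big[\varepsilon\cos\langle\alpha,\phi\rangle\big].$$
Here we draw $t$ equations independently, $\varepsilon$ is the product of their signs, and $\alpha$ is the sum of their vectors $\pm\mathrm e_i\pm\mathrm e_j\pm\mathrm e_l$ with independent uniform signs.

Draw $Q$ independent copies $(\varepsilon_l,\alpha_l)$, and put
$$\tilde G(s)=\frac1Q\sum_l\varepsilon_l\cos\langle\alpha_l,\phi(s)\rangle,$$
with $\phi(s)$ as in Lemma 5. This sequence has period $H=Q^\nu$. By Hoeffding's inequality and a union bound over one period, with probability at least $1-2/H$,
$$|\tilde G(s)-G(\phi(s))^t|\le u:=2\sqrt{\nu\ln Q/Q}\qquad\text{for all }s\in\mathbb N .$$

Suppose this event occurs. In the no case, $|\tilde G|\le\iota^t+u\le2u$. In the yes case, Lemma 5 gives some $s<H$ with $G(\phi(s))\ge1-\iota-6\pi/Q\ge1-2\iota$. For $\iota\le1/4$, it follows that
$$\tilde G(s)\ge\tfrac12Q^{-\kappa}-u,\qquad\kappa=\frac{\ln(1-2\iota)}{2\ln\iota}.$$
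Note that $\kappa\to0$ as $\iota\to0$.

*Realization.* Let $\rho=1-1/(2H)$, so that $\rho^s\ge1/2$ for $s\le H$. Choose Gaussian rationals $\lambda_l$ within $1/(4HQ)$ of $\rho\exp(\mathrm i\langle\alpha_l,\phi(1)\rangle)$. Then $|\lambda_l|\le1-1/(4H)$. Since $k(1-1/(4H))^{k-1}\le4H$, the sequence $f(k)=\frac1Q\sum_l\varepsilon_l\operatorname{Re}\lambda_l^k$ satisfies
$$|f(k)-\rho^k\tilde G(k)|\le1/Q\qquad\text{for all }k .$$

Write $f(k)=CA^kx_*$, where $A$ is rational, strictly stable and block diagonal of order $n=2Q$. Put $B=(A-\mathrm{Id})x_*$ and $D=Cx_*$. For a constant input $d$ and $x(0)=0$, the output is $y(k)=f(k)d$. Thus $|I|=2\sup_k|f(k)|$ for $g=y$. The assumption is bounded, extendable and regular. For $\epsilon=1/Q$ and large $\nu$, the number $N=H^2$ is a settling horizon, and $\log N=O(\nu\log Q)$.

*Conclusion.* For small $\iota$, large $a$ and large $\nu$, we have $|I|\le6u$ in the no case and $|I|\ge Q^{-\kappa}/4$ in the yes case. An algorithm with the stated factor returns, in the no case,
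$$|\hat I|=O\big(Q^{-\varsigma}(\nu\log Q)^{b+1/2}\big)+2/Q .$$
We may assume $\varsigma<1/2$. Choose $\iota$ with $\kappa<\varsigma/3$, and choose $a>3(b+1)/\varsigma$. The last bound is then smaller than $Q^{-\kappa}/4$ for large $\nu$. So $|\hat I|$ distinguishes the two cases with probability at least $3/4-2/H\ge2/3$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
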